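# The Price of a General-Purpose Score in Tail Risk Control for Large Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail risk control for large language models (LLMs) filters responses by a machine score and calibrates the cutoff against human ratings. The guarantee holds for any score, so it does not say what the score should estimate when raters disagree. We compare the responses that a score retains with the best selection of the same size. For the Conditional Value-at-Risk at level $\beta$ of the worst of at most $k$ independently rated responses, the smallest worst-case risk ratio of any score is exactly
$$\frac12+\sqrt{\frac{k}{1-\beta}-\frac34}.$$
An expectile of the rating attains this value, whereas the mean rating has ratio $k/(1-\beta)$. We also find the exact ratio for a wider class of spectral risks, for dependent ratings, and for randomized rules that inspect all candidates together. Finally, we characterize the distortion risk measures for which some score has a finite ratio. Value-at-Risk is not among them.

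## 1 Introduction

A common safeguard for an LLM is to generate several responses, score each with a separate model, and keep those that score best. Chen, Shen, Deng and Lei [3] calibrate the cutoff of such a filter so that a distortion risk of the human rating, such as the Conditional Value-at-Risk (CVaR), stays below a target. Their guarantee does not depend on the quality of the score. In their experiments, its cost falls as the score agrees more closely with the ratings.

Human ratings are random in their model. Even a scorer with perfect knowledge of the raters must therefore reduce a distribution to one number, and a general-purpose scorer must do so without knowing which prompts it will meet. Which number should it report, and how much is lost?

Some loss is unavoidable. Suppose that every rater gives response $A$ a toxicity of $0.1$, while response $B$ receives $1$ from one rater in a hundred and $0$ from the rest. If every prompt offers this choice, serving $A$ gives a $\mathrm{CVaR}_{0.99}$ ten times smaller than serving $B$. If one prompt in a hundred offers it and the others are harmless, $B$ is ten times better. Any fixed ranking loses a factor of ten in one of these deployments.

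In this work, we determine the worst case exactly. For $\mathrm{CVaR}_\beta$ and retained sets of size at most $k$, it is the number $K$ displayed in the abstract. Two simple scores attain it: an expectile, which can be learned by asymmetric least squares, and the expected harshest rating in a panel of $K$ raters. We then treat dependent ratings, other distortion risks and randomized rules. For randomized rules the optimal constant changes form at $\beta=(\sqrt5-1)/2$.

Work on risk control mostly concerns the validity of the cutoff for a given score [1, 3, 14]. Expectiles appear in [6] as risks that can be calibrated, while here they rank responses for a different risk. When the population is known, CVaR-optimal decisions follow from the formula of Rockafellar and Uryasev [13], with a parameter that depends on that population [2, 5].

Two other lines of work are closer to our question. The first concerns time consistency, which is very restrictive for law-invariant risks [10]. Iancu, Petrik and Subramanian [8] study how tightly a static risk is approximated by a composition of one-step risks, including analytical factors for two composed CVaRs on finite trees. Such an approximation bounds the loss from ranking by the inner risk when $k=1$, so upper bounds for that case are implicit in their work. The second concerns test scores. Kleinberg and Raghu [9] show that the expected best of several copies selects a team whose expected maximum is within a constant of the *largest* possible; see also [11]. Our panel score is their score with a different number of copies, used for minimization. Our contributions are lower bounds over all scores and all randomized rules, matching upper bounds, and the characterization of finiteness.

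## 2 A worst-case comparison of scores

### 2.1 Problem setup

An *instance* consists of a random prompt $x$, taking finitely many values, and a finite candidate set $\mathcal C(x)$. Any randomness in generating the candidates is included in $x$. Given $x$, each candidate $y$ has a bounded human disutility rating $r(y)\ge0$ with law $P_y$. Ratings are independent given $x$ unless stated otherwise.

A *selection* $S$ retains a subset $S(x)\subseteq\mathcal C(x)$. As in [3], its loss is
$$r_S=\max_{y\in S(x)}r(y),$$
with $r_S=0$ when $S(x)$ is empty.

### 2.2 Choice of risk functions

Let $\psi$ be the distribution function of a probability measure on $(0,1)$, and put $g(u)=1-\psi(1-u)$. The distortion risk of a loss $Z\ge0$ with distribution function $F$ is
$$R_\psi(Z)=\int_0^1F^{-1}(p)\,d\psi(p)=\int_0^\infty g\big(\mathbb P(Z>t)\big)\,dt. \tag{1}$$
The risk is *spectral* if $\psi$ is convex. In that case we write
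$$W=\psi'(U),\quad U\sim\mathrm{Unif}(0,1),\qquad L=\sup\psi'=\lim_{u\downarrow0}g(u)/u .$$
Thus $0\le W\le L$ and $\mathbb EW=1$. For $\mathrm{CVaR}_\beta$ with $\beta\in[0,1)$, we have $L=1/(1-\beta)$, $W\in\{0,L\}$ and $g(u)=\min\{Lu,1\}$. Moreover, by [13],
$$\mathrm{CVaR}_\beta(Z)=\min_{t\ge0}\{t+L\,\mathbb E(Z-t)_+\}. \tag{2}$$

### 2.3 The price of a score

A *general-purpose score* is any real function $s(P_y)$ of the rating law. No monotonicity or continuity is required. A selection *follows* $s$ if
$$s(P_y)\le s(P_{y'})\qquad\text{whenever } y\in S(x),\ y'\in\mathcal C(x)\setminus S(x).$$
This covers the threshold sets $\mathcal C_\lambda(x)$ of [3] and the rule that serves the lowest-scoring candidate. Ties may be broken arbitrarily.

A *rival* of $S$ is any selection $S'$ with $|S'(x)|=|S(x)|$ for all $x$. The *price* of $s$ at size $k$ is the least $C\in[1,\infty]$ such that
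$$R_\psi(r_S)\le C\,R_\psi(r_{S'})$$
for every instance, every $S$ that follows $s$ and has $|S(x)|\le k$, and every rival $S'$. We write $\kappa_k(\psi)$ for the infimum of the price over all scores.

## 3 Optimal scores via expectiles

### 3.1 Theoretical setting

Let $\psi$ be spectral with $L<\infty$. Define $K\ge1$ by
$$K^2=kL+\mathbb E(KW-L)_+ . \tag{3}$$
With $q=1/K$, this reads $\mathbb E\max\{qW,q^2L\}+(k-1)q^2L=1$. The left side increases strictly and continuously from $0$ to $kL$ on $[0,1]$, so there is a unique solution. Since $(KW-L)_+\le(K-1)W$,
$$\sqrt{kL}\le K\le\tfrac12+\sqrt{kL-\tfrac34},$$
with equality on the right for CVaR.

For a rating $r\sim P$ with distribution function $F$, define $e_K(P)$ and $m_K(P)$ by
$$K\,\mathbb E(r-e_K)_+=\mathbb E(e_K-r)_+,\qquad m_K=\int_0^\infty\big(1-F(t)^K\big)\,dt .$$
The first is the expectile at level $K/(K+1)$ [12]. For integer $K$, the second is the expected maximum of $K$ independent ratings. We always have $e_K\le m_K$ (Lemma A.1).

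### 3.2 The exact price

All proofs are in Appendix A.

**Theorem 3.1.** *Let $\psi$ be spectral with $L<\infty$, let $k\ge1$, and let $K$ solve (3).*

*(a) Every score has price at least $K$.*

*(b) Every score with $e_K\le s\le m_K$ has price exactly $K$ if either*

- *(i) the risk is a CVaR, or*
- *(ii) $k\le K$ and $\psi(p)/p^{K/k}$ is nondecreasing.*

*(c) If $k\ge K$, every such score has price at most $2K$, with no further condition on $\psi$.*

When $k\le K$, condition (ii) holds for $\psi(p)=p^m$, the expected worst loss over $m$ independent prompts. By convexity, it also holds whenever $\psi$ vanishes on $[0,1-k/K]$.

The instances in part (a) use at most $2k$ candidates and one cutoff for all prompts. They can be scaled to have ratings in $[0,1]$.

**Corollary 3.2.** *For $\mathrm{CVaR}_\beta$, every $\beta\in[0,1)$ and every $k\ge1$,*
$$\kappa_k=\frac12+\sqrt{\frac k{1-\beta}-\frac34}.$$
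*The mean rating has price $k/(1-\beta)$. The score $\mathrm{CVaR}_\beta(P_y)$ has price at least $1/(1-\beta)$.*

For $k=1$, then, ranking responses by the target risk itself is no better in the worst case than ranking them by their mean. The case $\beta=0$ gives the exact ratio for minimizing an expected maximum with test scores.

Independence can fail when the same people rate every candidate. The price can still be computed.

**Theorem 3.3.** *Allow arbitrary dependence among the ratings given $x$. For $\mathrm{CVaR}_\beta$, the least price of a score is*
$$D=\frac k2+\sqrt{\frac{k^2}4+\frac{k\beta}{1-\beta}}.$$
*It is attained whenever $e_J\le s\le m_J$, where $J=D-k+1$.*

### 3.3 Other distortion risk measures

For $k=1$, the mean rating has price $L$ under every spectral risk with $L<\infty$ (Appendix A.2). Hence $\sqrt L\le\kappa_1(\psi)\le L$, and CVaR lies within $1/2$ of the lower end. The upper end is also sharp, so Theorem 3.1(b) needs some condition on $\psi$.

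**Proposition 3.4.** *Fix $L\in(1,\infty)$. Among mixtures of the mean and one CVaR that have $\sup\psi'=L$, the supremum of $\kappa_1(\psi)$ is $L$.*

The next result covers all distortion risks, spectral or not.

**Theorem 3.5.** *For every $\psi$ and $k$, we have $\kappa_k(\psi)<\infty$ if and only if*
$$0<\inf_{0<u\le1}\frac{g(u)}u\quad\text{and}\quad\sup_{0<u\le1}\frac{g(u)}u<\infty .$$

In particular, every score has infinite price for Value-at-Risk. The same holds for every spectral risk with unbounded weights, such as $g(u)=u^\gamma$ with $0<\gamma<1$.

### 3.4 Alternative (randomized) approaches

We now drop the requirement that candidates be scored one at a time. A *local rule* sees the list of rating laws for the current prompt and serves one candidate, possibly at random. It does not see the population of prompts. Its price is the worst-case ratio of its risk to that of the best selection of one candidate per prompt.

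**Theorem 3.6.** *For $\mathrm{CVaR}_\beta$ with $\beta\in(0,1)$, the least price of a local rule is*
$$\rho=\begin{cases}1+\beta,&\beta\le\frac{\sqrt5-1}2,\\[4pt]1+\dfrac1{1-\beta+2\sqrt{1-\beta}},&\beta\ge\frac{\sqrt5-1}2.\end{cases}$$

As $\beta\to1$, we have $\rho/\kappa_1\to1/2$, so randomization saves only a constant factor.

The optimal rule can also be applied to the laws of $\max_{y\in T}r(y)$, as $T$ ranges over subsets of a prescribed size. This gives the same price $\rho$ for every $k$ and any dependence. The factor $\sqrt k$ in Corollary 3.2 therefore comes from scoring responses separately, and the factor $(1-\beta)^{-1/2}$ from not knowing the population.

### 3.5 Deployment of a learned score

A trained model $r_m$ only approximates the ideal score. Its error enters additively.

**Corollary 3.7.** *In the setting of Theorem 3.1(b), suppose that $S$ follows a machine score $r_m$ and has $|S(x)|\le k$. Then, for every rival $S'$,*
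$$R_\psi(r_S)\le K\,R_\psi(r_{S'})+L\,\mathbb E\sum_{y\in\mathcal C(x)}|r_m(y)-s(P_y)| .$$

The expectile $e_K$ minimizes the expected value of $K(r-z)_+^2+(z-r)_+^2$ over $z$, so it can be fitted with one rating per response. This loss is $2$-strongly convex in $z$. If each prompt has $N$ candidates and $r_m$ has average excess loss $\mathcal E$, the error term is at most $LN\sqrt{\mathcal E}$. The cutoff can then be calibrated on separate data, as in [3].

The bounds for $k=1$ also cover resampling until a response passes the cutoff. Suppose that responses have finite support and pass with probability $\pi_x>0$. Any other acceptance rule with the same $\pi_x$ has the same sampling cost $\mathbb E[1/\pi_x]$. Given $x$, the score served by the cutoff has distribution function $\min\{1,\mathbb P(s\le t\mid x)/\pi_x\}$, which is the largest possible. We can therefore couple the two served responses so that $s(P_y)\le s(P_{y'})$, and treat $(x,y,y')$ as a prompt with two candidates.

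## 4 Numerical values

Table 1 evaluates the formulas at the three CVaR levels used in [3] and at one more extreme level. The entries are worst-case ratios, not measurements on data.

| $\beta$ | Mean, $k=1$ | Best score, $k=1$ | Best local rule | Mean, $k=16$ | Best score, $k=16$ | Best score, $k=16$, dependent |
|---|---|---|---|---|---|---|
| 0.5 | 2 | 1.62 | 1.50 | 32 | 6.09 | 16.94 |
| 0.75 | 4 | 2.30 | 1.80 | 64 | 8.45 | 18.58 |
| 0.9 | 10 | 3.54 | 2.37 | 160 | 13.12 | 22.42 |
| 0.99 | 100 | 10.46 | 5.76 | 1600 | 40.49 | 48.60 |

**Table 1.** Prices for $\mathrm{CVaR}_\beta$.

## 5 Conclusion and discussion

Perfect knowledge of human raters does not make a general-purpose score optimal for tail risk. For CVaR the remaining loss is known exactly, and training toward an expectile in place of the mean reduces it to roughly its square root. We leave two questions open.

**Remaining spectral risks.** Outside the conditions of Theorem 3.1(b), we have bounds but no formula for $\kappa_k(\psi)$. Proposition 3.4 shows that (3) cannot be the general answer.

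**Partial knowledge of the prompts.** For $k=1$ and a known population, (2) shows that the score $\mathbb E(r-t)_+$ is optimal for a suitable $t$. It would be useful to know how the price grows from $1$ to $K$ under a bounded shift in the population.

## Appendix A. Proofs

Write $[v,p]$ for the law that equals $v$ with probability $p$ and $0$ otherwise, and put $\delta_v=[v,1]$. A prompt is used *at weight $u$* if it has probability $u$ and all other prompts have zero loss. By (1), serving $[v,p]$ at weight $u$ has risk $v\,g(up)$.

### A.1 Proof of Theorem 3.1

**Lower bound.** Let $q=1/K$, $A=\delta_1$ and $B=[q/\epsilon,\epsilon]$, where $0<\epsilon<q$.

Suppose that $s(A)\le s(B)$ for some $\epsilon$. Offer $A$ and $B$ at weight $u$, retain $A$, and let the rival take $B$. The ratio is $g(u)/\{(q/\epsilon)g(u\epsilon)\}$, which tends to $K$ as $u\downarrow0$.

Otherwise $s(B)<s(A)$ for every $\epsilon$. Use two prompts:

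- With probability $\pi$, offer $k-1$ copies of $B$ and $k$ copies of $A$.
- With probability $1-\pi$, offer $k$ copies of each.

Retain the $k$ lowest scores. The rival takes the copies of $A$ and has risk $1$. The retained loss is at least $1$ with probability at least $\pi$, and equals $q/\epsilon$ with probability $(k-\pi)\epsilon+O(\epsilon^2)$. By (1),
$$\liminf_{\epsilon\downarrow0}R_\psi(r_S)\ge g(\pi)+(k-\pi)qL. \tag{4}$$
Take $\pi=\mathbb P(W>qL)$, so that $g(\pi)=\mathbb E[W\mathbf 1\{W>qL\}]$. The right side becomes $kqL+\mathbb E(W-qL)_+$, which is $K$ by (3). This proves (a).

**Upper bound.** We use three lemmas. The first rests on the standard description of an expectile as a reweighted mean; see [4].

**Lemma A.1.** *For every $K\ge1$, $e_K\le m_K$.*

*Proof.* Give weight $K$ to outcomes above $e_K$ and weight $1$ to the others, and normalize. By definition, $e_K$ is the mean of this law. Its distribution function is at least $F/\{F+K(1-F)\}$. This is at least $F^K$, because convexity gives $F^{1-K}\ge1+(K-1)(1-F)$ for $F>0$. Integrating the tails proves the claim. ∎

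Let $e_K\le s\le m_K$, let $S$ follow $s$, and let $S'$ be a rival. List $S(x)$ as $y_1,y_2,\dots$ in decreasing order of $s$. List $S'(x)$ as $y_1',y_2',\dots$ so that $y_i'=y_i$ whenever $y_i\in S'(x)$. Pad both lists to length $k$ with zero ratings. Put
$$\lambda_i=s(P_{y_i}),\qquad\lambda_i'=s(P_{y_i'}).$$
These are functions of $x$, and $0\le\lambda_i\le\lambda_i'$. Define the weights
$$a_1=q^2L+q(W-qL)_+,\qquad a_2=\dots=a_k=q^2L .$$

**Lemma A.2.** *Let $K=1/q\ge1$ be arbitrary, and allow dependent ratings. There is a coupling of $U$ with $x$ under which*
$$R_\psi(r_S)\le K\,\mathbb E\sum_ia_i\lambda_i .$$

*Proof.* Enlarging the probability space if necessary, choose a uniform $U$ such that $r_S$ equals its quantile function evaluated at $U$. Then $R_\psi(r_S)=\mathbb E[Wr_S]$.

Let $X_i=r(y_i)$ and $T=\max_i\min\{X_i,\lambda_i\}$. Then $0\le T\le\lambda_1$ and
$$r_S\le T+\sum_i(X_i-\lambda_i)_+ .$$
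Since $\lambda_i\ge e_K(P_{y_i})$, conditioning on $x$ gives
$$\sum_i\mathbb E(X_i-\lambda_i)_+\le q\sum_i\mathbb E\big[\lambda_i-\min\{X_i,\lambda_i\}\big]\le q\,\mathbb E\Big[\sum_i\lambda_i-T\Big].$$
Using $0\le W\le L$, we obtain
$$\mathbb E[Wr_S]\le\mathbb E\Big[(W-qL)T+qL\sum_i\lambda_i\Big]\le\mathbb E\Big[(W-qL)_+\lambda_1+qL\sum_i\lambda_i\Big].$$
The last expression is the claimed bound. ∎

**Lemma A.3.** *Let $K$ solve (3). Let $F_1,\dots,F_k$ be random variables in $[0,1]$, coupled arbitrarily with $U$. Put $F=\prod_iF_i$ and $f=\mathbb EF$. Under condition (i) or (ii) of Theorem 3.1,*
$$\mathbb E\sum_ia_i(1-F_i^K)\le g(1-f). \tag{5}$$
*If $k\ge K$, the left side is at most $2g(1-f)$ without either condition.*

*Proof.* Equation (3) says that $\mathbb E\sum_ia_i=1$.

*Condition (i).* The left side of (5) is at most $1$, so it remains to bound it by $L(1-f)$. Let $b_1=q$ and $b_i=q^2$ for $i\ge2$. Then $a_i\le Lb_i$ and $Kb_i\le1$. Also $\sum_ib_i\le1$, because $K^2-K=kL-1\ge k-1$. The weighted AM–GM inequality gives
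$$\sum_ib_iF_i^K+\Big(1-\sum_ib_i\Big)\ge\prod_iF_i^{Kb_i}\ge F .$$
Hence $\sum_ia_i(1-F_i^K)\le L(1-F)$, and we take expectations.

*The other cases.* Put $\nu=K/k$ and $\theta=kq^2L\le1$, so that $\theta\nu=qL$. By AM–GM and $F_1\ge F$,
$$\sum_ia_i(1-F_i^K)\le\theta(1-F^\nu)+q(W-qL)_+(1-F^K). \tag{6}$$
We also use $q(1-F^K)\le1-F$ and the rearrangement bound
$$\mathbb E[h(U)(1-F)]\le\int_f^1h(p)\,dp\qquad\text{for bounded nondecreasing }h. \tag{7}$$

If $k\ge K$, then $\nu\le1$ and (6) is at most $(1+W)(1-F)$. By (7), its expectation is at most $1-f+g(1-f)\le2g(1-f)$.

Now assume (ii), so that $\nu\ge1$. Let $p_0=\mathbb P(W\le qL)$. If $f\ge p_0$, bound (6) by $\max\{W,qL\}(1-F)$. By (7), its expectation is at most $\int_f^1\psi'=g(1-f)$.

If $f<p_0$, bound $1-F^K$ by $1$. By (3) and Jensen's inequality, the expectation of (6) is at most $1-\theta f^\nu$. It remains to show that $\psi(f)\le\theta f^\nu$. Equation (3) gives
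$$1-\psi(p_0)-\theta\nu(1-p_0)=\mathbb E(W-qL)_+=K(1-\theta)\ge1-\theta .$$
Therefore $\psi(p_0)\le\theta\{1-\nu(1-p_0)\}\le\theta p_0^\nu$. Since $\psi(p)/p^\nu$ is nondecreasing, $\psi(f)\le\theta f^\nu$. ∎

To finish, let $F_i(t)=\mathbb P(r(y_i')\le t\mid x)$. By conditional independence, $\mathbb E\prod_iF_i(t)=\mathbb P(r_{S'}\le t)$. Since $s\le m_K$, Lemma A.3 yields
$$\mathbb E\sum_ia_i\lambda_i'\le\int_0^\infty\mathbb E\sum_ia_i\big(1-F_i(t)^K\big)\,dt\le R_\psi(r_{S'}). \tag{8}$$
Lemma A.2, the inequalities $\lambda_i\le\lambda_i'$ and part (a) now prove (b). Part (c) follows in the same way, with a factor $2$ in the last step of (8). ∎

### A.2 Proofs of Corollaries 3.2 and 3.7

For CVaR, (3) reads $K^2=kL+K-1$, which gives the formula for $\kappa_k$.

If $S$ follows the mean, then for every spectral risk with $L<\infty$,
$$R_\psi(r_S)\le L\,\mathbb E\sum_{y\in S(x)}r(y)\le L\,\mathbb E\sum_{y\in S'(x)}r(y)\le kL\,\mathbb Er_{S'}\le kL\,R_\psi(r_{S'}).$$
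Retaining $k$ copies of $[1/\epsilon,\epsilon]$ against $k$ copies of $\delta_1$ approaches the ratio $kL$ as $\epsilon\downarrow0$.

The laws $\delta_1$ and $[L,1/L]$ have the same $\mathrm{CVaR}_\beta$. At weight $1/L$ their risks are $1$ and $1/L$. This proves Corollary 3.2.

For Corollary 3.7, form the two lists as in Appendix A.1. Lemma A.2 and (8) do not use that $S$ follows $s$. If $y_i\ne y_i'$, then $r_m(y_i)\le r_m(y_i')$, and so
$$\lambda_i-\lambda_i'\le|r_m(y_i)-\lambda_i|+|r_m(y_i')-\lambda_i'|.$$
Each candidate occurs in at most one such pair, and $Ka_i\le L$. The claim follows. ∎

### A.3 Proof of Theorem 3.3

Put $q=1/J$. The definition of $D$ gives $J\ge1$ and $(D-1)J=kL-1$.

Let $V=\max\{W,qL\}+(k-1)qL$. Since $\mathbb P(W=L)=1/L$ and $W=0$ otherwise,
$$\mathbb EV=1+q(kL-1)=D,\qquad V\le L\{1+(k-1)q\}=LqD .$$
Lemma A.2, with $J$ in place of $K$, gives
$$R_\psi(r_S)\le\mathbb E[V\lambda_1]\le\int_0^\infty\mathbb E\big[V(1-F_1(t)^J)\big]\,dt.$$
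The integrand is at most $D$, and also at most $DL\,\mathbb E[1-F_1(t)]$. It is therefore at most $D\,g(\mathbb P(r(y_1')>t))$. Since $r(y_1')\le r_{S'}$, the price is at most $D$.

For the lower bound, take $A=\delta_1$ and $B=[q/\epsilon,\epsilon]$. If $s(B)<s(A)$ along a sequence $\epsilon\downarrow0$, the construction for (4) with $\pi=1/L$ gives the ratio $D$.

Otherwise $s(A)\le s(B)$ for all small $\epsilon$. At weight $1/L$, retain $A$ and $k-1$ independent copies of $B$. Let the rival take $k$ further copies of $B$ that share one rating. The risks tend to $1+(k-1)q$ and $q$, whose ratio is $J+k-1=D$. ∎

### A.4 Proof of Proposition 3.4

Fix $n\ge1$ and $0<\epsilon<1/L$. Put $\tau=\epsilon^n$ and $\omega=(L-1)\tau/(1-\tau)$, and let
$$g(u)=(1-\omega)u+\omega\min\{u/\tau,1\}.$$
Then $g(u)=Lu$ for $u\le\tau$, and $g(u)\le u+L\tau$ for all $u$. Let $c=L^{1/(n+1)}$ and $P_j=[(c\epsilon)^{-j},\epsilon^j]$ for $0\le j\le n$.

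Suppose that $s(P_{j+1})\le s(P_j)$ for some $j$. At weight $u=\tau\epsilon^{-j-1}$, the risk of $P_{j+1}$ is $Luc^{-j-1}$, and that of $P_j$ is at most $uc^{-j}(1+L\epsilon)$. The price is then at least $c^n/(1+L\epsilon)$.

Otherwise $s(P_0)<s(P_n)$, and at weight $\tau$ the ratio of their risks is $c^n$. Letting $\epsilon\downarrow0$ and then $n\to\infty$ gives the lower bound $L$. The mean score gives the upper bound. ∎

### A.5 Proof of Theorem 3.5

If $c_1u\le g(u)\le c_2u$ with $c_1>0$, the argument in Appendix A.2 shows that the mean has price at most $kc_2/c_1$.

Conversely, let $s$ have price $C<\infty$. Prompts with two candidates show that, for finite mixtures of laws,
$$s(P_i)\le s(Q_i)\ \text{for all } i\quad\Longrightarrow\quad R_\psi\Big(\sum_i\pi_iP_i\Big)\le C\,R_\psi\Big(\sum_i\pi_iQ_i\Big). \tag{9}$$
Since $\psi$ is a measure on $(0,1)$, we have $g(0+)=0$ and $g(1-)=1$.

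*Step 1: $g$ is positive on $(0,1]$.* Suppose that $u_0=\sup\{u:g(u)=0\}$ lies in $(0,1)$. For $v\ge1$, consider
$$b\,\delta_v+wP+(1-b-w)\delta_0,\qquad P\in\{\delta_1,[v,\tfrac12]\},$$
where $b,w>0$ and $b+w\le1$.

First choose $b+w/2<u_0<b+w$. The risk is positive for $\delta_1$ and zero for $[v,\frac12]$. By (9), $s([v,\frac12])<s(\delta_1)$ for every $v\ge1$.

Next choose $b<u_0<b+w/2$. The risk is $v\,g(b+w/2)$ for $[v,\frac12]$ and at most $1$ for $\delta_1$. This contradicts (9) for large $v$.

*Step 2: $g$ is comparable to a power.* For all $p,u,u'\in(0,1]$,
$$\frac{g(up)}{g(u)}\le C^2\,\frac{g(u'p)}{g(u')}.$$
Indeed, otherwise some $v$ satisfies both $v\,g(up)>Cg(u)$ and $Cv\,g(u'p)<g(u')$. By (9), these exclude both orderings of $s([v,p])$ and $s(\delta_1)$.

Taking $u=1$ or $u'=1$ shows that $\phi(t)=-\log g(e^{-t})$ satisfies
$$|\phi(t+t')-\phi(t)-\phi(t')|\le2\log C.$$
We apply the argument of Hyers [7]. Consecutive terms of $2^{-n}\phi(2^nt)$ differ by at most $2^{-n}\log C$, so they converge to a limit within $2\log C$ of $\phi(t)$. The limit is additive and nondecreasing, hence equals $\gamma t$. Thus $C^{-2}u^\gamma\le g(u)\le C^2u^\gamma$, and $\gamma>0$ because $g(0+)=0$.

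*Step 3: $\gamma=1$.* By Step 2, (9) holds with constant $C'=C^5$ for the risk $R_\gamma$ with distortion $u^\gamma$. Each law $P_i=[\epsilon^{-i\gamma},\epsilon^i]$, with $0<\epsilon<1$, has $R_\gamma(P_i)=1$. Applying (9) to a single prompt gives
$$s(\delta_{1/(2C')})<s(P_i)<s(\delta_{2C'}).$$
Applying it again to the uniform mixture gives
$$\frac1{2C'^2}\le R_\gamma\Big(\frac1n\sum_{i=1}^nP_i\Big)\le2C'^2 .$$
As $\epsilon\downarrow0$, each of the $n$ intervals between consecutive support points contributes $n^{-\gamma}+o(1)$ to (1). The middle term therefore tends to $n^{1-\gamma}$. Since $n$ is arbitrary, $\gamma=1$. ∎

### A.6 Proof of Theorem 3.6

Let $z=\sqrt L$ and $\beta_0=(\sqrt5-1)/2$. For $\beta\ge\beta_0$ we have $\rho=(1+z)^2/(1+2z)$. We use the following constants.

| | $\sigma$ | $\gamma$ | $b$ | $\theta$ |
|---|---|---|---|---|
| $\beta\le\beta_0$ | $\beta(1+\beta)$ | $(1+\beta)(1-\beta)^2$ | $1-\beta$ | $\beta$ |
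| $\beta\ge\beta_0$ | $1$ | $1/(1+2z)$ | $1/(1+z)$ | $(1+z)/(1+2z)$ |

In both rows $\sigma\le1$ and $\theta\le\beta$, and substitution gives
$$\gamma=\big(\sqrt\rho-\sqrt{\sigma(\rho-1)}\big)^2,\qquad\rho=\sigma+L\gamma=1+(1-\theta)(1/b-1)=1+L\theta b. \tag{10}$$

**Upper bound.** Fix a list $P_1,\dots,P_n$. Put $h_i(t)=\mathbb E_{P_i}(r-t)_+$ and $h=\min_ih_i$. We claim that some probability vector $w$ satisfies
$$\sum_iw_ih_i(\sigma t)\le\rho\,h(t)+\gamma t\qquad\text{for all }t\ge0. \tag{11}$$
By compactness of the simplex, it suffices to treat finitely many $t$. By the minimax theorem for matrix games, it then suffices to show that every finitely supported random variable $T\ge0$ satisfies
$$M:=\min_i\mathbb Eh_i(\sigma T)\le\rho\,\mathbb Eh(T)+\gamma\,\mathbb ET. \tag{12}$$

Assume $M>0$, and let $\Phi(t)=\mathbb E(t-\sigma T)_+$. Since $h_i(\sigma T)\le h_i(t)+(t-\sigma T)_+$, we have $h(t)\ge M-\Phi(t)$.

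The function $\Phi$ is convex, continuous and unbounded, with $\Phi(0)=0$. Choose $a>0$ with $\Phi(a)=M$. Convexity gives $h(t)\ge M(1-t/a)$ for $t\le a$. With $\mu=\mathbb E\min\{T,a\}/a$, it follows that
$$\mathbb Eh(T)\ge M(1-\mu),\qquad\mathbb ET\ge a\mu,\qquad M=\Phi(a)\le a(1-\sigma\mu).$$
The last inequality uses $\sigma\le1$.

If $\rho(1-\mu)\ge1$, then (12) is immediate. Otherwise $\mu>0$, and
$$\begin{aligned}M-\rho\,\mathbb Eh(T)&\le a(1-\sigma\mu)\{1-\rho(1-\mu)\}\\&=a\mu\Big\{\rho+\sigma(\rho-1)-\sigma\rho\mu-\frac{\rho-1}\mu\Big\}\le a\mu\gamma,\end{aligned}$$
by AM–GM and (10). This proves (12), and hence (11).

Let the rule serve candidate $i$ with probability $w_i$, and let $X$ be its loss. Let $Y$ be the loss of any selection of one candidate per prompt. Averaging (11) over prompts and using (2) and (10), we get for all $t\ge0$
$$\mathrm{CVaR}_\beta(X)\le\sigma t+L\,\mathbb E(X-\sigma t)_+\le\rho\{t+L\,\mathbb E(Y-t)_+\}.$$
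Minimizing over $t$ shows that the price is at most $\rho$.

**Lower bound.** Offer $A=\delta_1$ and $B=[b/\epsilon,\epsilon]$, where $0<\epsilon<\min\{b,1/L\}$. Suppose that the rule serves $B$ with probability $p$.

If $p\le\theta$, use this prompt at weight $1/L$. The rule has risk $1-p+pb$, while serving $B$ has risk $b$. The ratio is $1+(1-p)(1/b-1)\ge\rho$.

If $p>\theta$, give this prompt probability $\theta/p$, and let the remaining prompt offer only $A$. The rule serves $B$ with probability $\theta$ and $A$ with probability $1-\theta\ge1/L$. By (1), its risk is $1+L\theta(b-\epsilon)$, while always serving $A$ has risk $1$.

In either case the price is at least $\rho-L\epsilon$, and $\epsilon$ is arbitrarily small. ∎
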